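\documentclass[aps,prl,letterpaper,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LML}{\mathrm{LML}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\renewcommand{\Re}{\mathop{\mathrm{Re}}}

\begin{document}

\title{An exponential quantum memory advantage for training Gaussian processes\\ on a shuffled data stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian process (GP) is trained by comparing the log marginal likelihood ($\LML$) of candidate models. The quantum linear system approach to this task needs quantum random access to the data, and it slows down with the condition number of the covariance matrix, which typically grows with the number $n$ of data points. We remove both limitations. For any bounded kernel with efficiently preparable feature states, and any data set with normalised outputs that has been shuffled once, we estimate the $\LML$ to within $\epsilon n$ in $\poly(1/\epsilon,1/\sigma)$ passes over the classical data, where $\sigma^2$ is the noise variance. For the squared exponential kernel this takes polylogarithmically many qubits. The log determinant term needs no shuffle, whereas the data fit term in general does. We also prove that a classical algorithm making $P$ passes over the shuffled data with $S$ bits needs $PS=\Omega(n^{1-\delta})$ merely to choose between two squared exponential models. This bound holds for every fixed $\delta>0$, on worst-case data with $O(\log n)$-bit records, for a constant $\epsilon$ and inverse polylogarithmic $\sigma$. In this setting GP training has an unconditional exponential quantum advantage in memory.
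\end{abstract}
\maketitle

Supervised learning seeks to recover a function from examples of its inputs and outputs. A Gaussian process (GP) does so by placing a Gaussian prior on the function, described by a covariance function, or kernel \cite{GP}. The quality of the predictions depends on the kernel and on the assumed noise level. These are selected by maximising the log marginal likelihood ($\LML$) of the observed data, a procedure known as training.

Training is expensive for large data sets. Following a quantum algorithm for GP prediction \cite{ZFF}, Zhao, Fitzsimons, Osborne, Roberts and Fitzsimons \cite{source} proposed to estimate the $\LML$ per data point by phase estimation and the quantum linear system algorithm \cite{HHL}. Their cost is logarithmic in the number $n$ of points, provided that the data can be queried in superposition and the covariance matrix is well conditioned and sparse or otherwise easy to exponentiate. Whether GP training admits an exponential quantum advantage has since come into doubt. For constant sparsity and condition number, the normalised log determinant is also easy to estimate classically \cite{EHL}. For independent samples from a fixed distribution, Lowe, Kim and Bondesan \cite{Lowe} showed under mild assumptions that both parameters grow linearly in $n$, so that the quantum GP algorithms they examined take at least quadratic time. Quantum random access memory (QRAM) is moreover a device as large as the data set.

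Memory is a resource for which exponential separations can be proved without QRAM. They are known for several streaming problems \cite{LeGall,GKKRW,KPV}, recently including problems whose input is randomly ordered \cite{BDJ,Voronova}, and there are related separations for the communication cost of regression \cite{MS}. Closest to our subject is quantum oracle sketching \cite{QOS}, which gives exponential memory advantages for linear systems and linear classification. It runs a quantum query algorithm on streamed samples, and so inherits that algorithm's dependence on sparsity and conditioning. Its separations are proved for correlated streams.

In this work we show that a small quantum computer can train a GP from a classical stream, with no assumption on the sparsity, rank or condition number of the covariance matrix. We require a bounded kernel whose feature states can be prepared, normalised outputs, and one random shuffle of the data. For a fixed noise level and a fixed error per data point, the number of passes is then independent of $n$. At inverse polylogarithmic noise the number of passes is polylogarithmic, and we prove that a classical algorithm with that many passes needs nearly linear memory in the worst case.

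We first recall the $\LML$ and specify the model of computation. We then give an algorithm for the log determinant, which works in every order, and one for the data fit term, which uses the shuffle. Together they yield the training procedure. We next prove the classical lower bound and show that the shuffle cannot be omitted. We close with the limitations of the results.

Consider training data $\{\mathbf{x}_i,y_i\}_{i=1}^n$ with $\mathbf{x}_i\in\mathbb{R}^d$. A zero-mean GP with kernel $k$ and noise variance $\sigma^2$ models the outputs as $\y\sim\mathcal{N}(0,A)$, where $A=K+\sigma^2I$ and $K_{ij}=k(\mathbf{x}_i,\mathbf{x}_j)$. Hence
\begin{equation}
\LML=-\frac12\log\det A-\frac n2\,\mathcal{F}-\frac n2\log2\pi,\qquad \mathcal{F}=\frac1n\,\y^TA^{-1}\y. \label{lml}
\end{equation}
The first term penalises complex models, and $\mathcal{F}$ measures the data fit. As in \cite{source}, we estimate these terms per data point, so the allowed error in the $\LML$ is $\epsilon n$, with $0<\epsilon\le1$. We normalise so that
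\begin{equation}
k(\mathbf{x},\mathbf{x})\le1,\qquad \|\y\|^2\le n,\qquad 0<\sigma\le1. \label{norm}
\end{equation}
The data are otherwise arbitrary, and $\|K\|$ may be as large as $n$. Classically, Cholesky factorisation evaluates \eqref{lml} in time $O(n^3)$, while stochastic trace estimation spends $O(n^2)$ kernel evaluations on each product with a general dense $K$.

A streaming algorithm sees the records $(\mathbf{x}_i,y_i)$ one at a time, in the same order in every pass. It may consult the current record freely. Everything else that it holds, quantum or classical, counts as memory. The stream is \emph{shuffled} if the order is a uniformly random permutation, drawn once. An algorithm must succeed on every data set with probability at least $9/10$, taken over its own randomness and over the shuffle if there is one.

We say that $k$ has a \emph{$(q,g)$ feature circuit} if $k(\mathbf{x},\mathbf{x}')=\ip{\phi(\mathbf{x})}{\phi(\mathbf{x}')}$, where from the classical description of $\mathbf{x}$ one can compute $\|\phi(\mathbf{x})\|$ and prepare the normalised vector by a unitary circuit, using $g$ gates and $q$ qubits including workspace. Approximate features suffice. Indeed, an error $\xi/n$ in each kernel entry changes $K$ by at most $\xi$ in norm, and so changes $\LML/n$ by at most $\xi/\sigma^4$. The analysis below allows $K$ to be complex Hermitian.

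Our main example is the squared exponential kernel $e^{-\gamma\|\mathbf{x}-\mathbf{x}'\|^2/2}$. Let $\Lambda=nd/(\epsilon\sigma)$, and suppose the coordinates of $\sqrt\gamma\,\mathbf{x}$ are bounded by $\poly(\Lambda)$. The kernel equals $\E\,e^{i\omega\cdot(\mathbf{x}'-\mathbf{x})}$ for independent $\omega_j\sim\mathcal{N}(0,\gamma)$ \cite{RR}, and each $\omega_j$ can be generated to sufficient accuracy from $O(\log\Lambda)$ random bits. For fixed $\mathbf{x},\mathbf{x}'$, the phase can be accumulated by a machine that reads these bits once and stores $O(\log\Lambda)$ bits. As in \cite{Indyk}, we may therefore generate the bits from a seed of length $O(\log^2\Lambda)$ by Nisan's generator \cite{Nisan}, changing the expectation by only $1/\poly(\Lambda)$. Let $\phi(\mathbf{x})$ be the uniform superposition over seeds with phases $e^{i\omega\cdot\mathbf{x}}$. This gives $q=\polylog(\Lambda)$, with $\polylog(\Lambda)$ gates per non-zero coordinate of $\mathbf{x}$.

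We begin with the log determinant. Number the records in their order of arrival and write $\phi_i=\phi(\mathbf{x}_i)$. For a strength $0<\eta\le1$, define
\[
M_i=I-\eta\,\phi_i\phi_i^\dagger,\qquad W_i=M_i\cdots M_1,\qquad W_0=I,\qquad W=W_n,\qquad \rho=\frac{1}{1+\eta\sigma^2}.
\]
The contraction $M_i$ is one outcome of a weak measurement of the $i$th feature state. Such steps appear in the quantum Kaczmarz method \cite{SX}, and are an imaginary-time relative of density matrix exponentiation \cite{LMR}, whose use was suggested in \cite{source}. A standard product formula analysis would require $\eta\|K\|\ll1$, and hence a number of passes growing with $n$. We will instead take $\eta$ independent of $n$. The algorithm is as follows.

\textit{Step 1.} Draw an integer $p\ge1$ with probability $\eta\sigma^2\rho^p$. Draw $j$ uniformly from $\{0,\dots,p-1\}$ and $i$ uniformly from $\{1,\dots,n\}$.

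\textit{Step 2.} In a first pass, wait for record $i$ and prepare a register in the state $v=\phi_i/\|\phi_i\|$. If $\phi_i=0$, return $0$. Prepare a control qubit in $(\ket0+\ket1)/\sqrt2$.

\textit{Step 3.} For each record $l$ in the next $j$ passes, and then for the first $i-1$ records of one further pass, apply $M_l$ conditioned on the control. To do so, invert the feature circuit of $\mathbf{x}_l$. If the register is all zero and the control is $\ket1$, rotate an ancilla so that its amplitude on $\ket0$ becomes $1-\eta\|\phi_l\|^2$. Reapply the feature circuit and measure the ancilla. If the outcome is $1$, stop and return $0$.

\textit{Step 4.} Measure the control in the basis $(\ket0\pm\ket1)/\sqrt2$ and return $\pm\|\phi_i\|^2$.

\textit{Step 5.} Repeat Steps 1--4, divide the average returned value by $\sigma^2$, and add $\log\sigma^2$.

If $V$ is the product of the contractions in Step 3, the unnormalised state that reaches Step 4 is $(\ket0\otimes v+\ket1\otimes Vv)/\sqrt2$. The measured sign, counted as zero for a stopped run, thus has mean $\Re\ip{v}{Vv}$. We will see that the procedure computes the determinant of a non-Hermitian perturbation of the covariance matrix. The perturbation can have norm of order $\eta n$, but it is triangular, and this makes it harmless.

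\textit{Lemma 1.} Let $K\succeq0$ have diagonal entries at most one, and let $L$ be its strictly lower triangular part. For $0<\eta\le1$,
\[
\Big|\log\big|\det(I+\sigma^{-2}K+\eta L)\big|-\log\det(I+\sigma^{-2}K)\Big|\le\eta n.
\]

\textit{Proof.} Write $I+\eta L=R_0+iH$ with $R_0$ and $H$ Hermitian. Then $R_0=I+\frac\eta2(K-\mathrm{diag}\,K)\succeq(1-\frac\eta2)I$. Put $R_1=R_0+\sigma^{-2}K$. For $R\succ0$, the identity underlying the Ostrowski--Taussky inequality \cite{HJ} reads
\[
\frac{|\det(R+iH)|}{\det R}=\prod_j\sqrt{1+s_j^2},
\]
where the $s_j$ are the singular values of the Hermitian matrix $R^{-1/2}HR^{-1/2}$. Passing from $R_0$ to $R_1$ multiplies this matrix on the right by the contraction $R_0^{1/2}R_1^{-1/2}$ and on the left by its adjoint, so no singular value increases. Since $\det(R_0+iH)=1$ by triangularity,
\[
\det R_1\le|\det(R_1+iH)|\le\frac{\det R_1}{\det R_0}=\det\big(I+\sigma^{-2}K^{1/2}R_0^{-1}K^{1/2}\big).
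\]
The left side is at least $(1-\frac\eta2)^n\det(I+\sigma^{-2}K)$, and the right side is at most $(1-\frac\eta2)^{-n}\det(I+\sigma^{-2}K)$. Finally, $-\log(1-\frac\eta2)\le\eta$. $\square$

\textit{Theorem 1.} Assume \eqref{norm}, and let $k$ have a $(q,g)$ feature circuit. For every order of the records, $\log\det A$ can be estimated to within $\epsilon n$ in $O(\epsilon^{-3}\sigma^{-6})$ passes. The memory is $O(q)+\polylog(n/\epsilon\sigma)$, and each pass uses $(g+q)\,\polylog(n/\epsilon\sigma)$ gates per record.

\textit{Proof.} Let $\Phi$ have columns $\phi_i$, so that $K=\Phi^\dagger\Phi$. For a vector $w$, put $a_i=\ip{\phi_i}{W_{i-1}w}$. Then $W_iw=w-\eta\sum_{l\le i}a_l\phi_l$, which gives $(I+\eta L)a=\Phi^\dagger w$. We obtain the classical relation between Kaczmarz and Gauss--Seidel sweeps \cite{BE},
\[
I-W=\eta\,\Phi(I+\eta L)^{-1}\Phi^\dagger.
\]
By Sylvester's determinant identity and $\det(I+\eta L)=1$,
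\[
\det(I+\sigma^{-2}K+\eta L)=\det\Big(I+\frac{I-W}{\eta\sigma^2}\Big)=\det\frac{I-\rho W}{1-\rho}.
\]
Since $\|W\|\le1$ and $\rho<1$, we may expand the logarithm. Using $I-W^p=\sum_{j<p}W^j(I-W)$ and $I-W=\eta\sum_i\phi_i\phi_i^\dagger W_{i-1}$, we find
\[
\frac1n\log\Big|\det\frac{I-\rho W}{1-\rho}\Big|
=\sum_{p\ge1}\frac{\rho^p}{np}\Re\Tr(I-W^p)
=\frac1{\sigma^2}\sum_{p\ge1}\frac{\eta\sigma^2\rho^p}{np}\sum_{j<p}\sum_{i}\Re\ip{\phi_i}{W_{i-1}W^j\phi_i}.
\]
The last expression is $\sigma^{-2}$ times the mean value returned by Steps 1--4. By Lemma 1, the bias in Step 5 is at most $\eta$. Take $\eta=\epsilon/2$. The returned values lie in $[-1,1]$, so $O(\epsilon^{-2}\sigma^{-4})$ runs suffice. Each uses $O(\epsilon^{-1}\sigma^{-2})$ passes on average, and by Markov's inequality we may halt at a constant multiple of the expected total. Apart from the register, only two qubits, some counters and the workspace for computing rotation angles are needed. $\square$

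We turn to the data fit term. Add one dimension to the feature space, spanned by a unit vector $v$, and store the output there:
\[
\psi_i=\frac1{\sqrt2}\Big(\phi_i+\frac{\sigma y_i}{\sqrt n}\,v\Big),\qquad C=\sum_i\psi_i\psi_i^\dagger,\qquad\lambda=\frac{\sigma^2}2.
\]
Then $\|\psi_i\|\le1$, and $\psi_i$ is prepared by one rotation and a controlled feature circuit. With $\tilde\y=\sigma\y/\sqrt n$, the Woodbury and Sherman--Morrison identities give
\begin{equation}
\ip{v}{\lambda(\lambda+C)^{-1}v}=1-\tilde\y^T(A+\tilde\y\tilde\y^T)^{-1}\tilde\y=\frac1{1+\sigma^2\mathcal{F}}\in\Big[\frac12,1\Big]. \label{schur}
\end{equation}
To estimate this number, set $\mu=\log(1+\eta\lambda)$ and draw $s\ge0$ with density $\mu e^{-\mu s}$. Prepare the register in $v$ and the control as before. As in Step 3, apply $I-\eta\psi_i\psi_i^\dagger$ for $\lfloor s\rfloor$ complete passes and then for a further $\mathrm{Binomial}(n,s-\lfloor s\rfloor)$ records. Return the measured sign of the control, or $0$ if the run has stopped.

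For the analysis, label the records independently of their order, and generate the shuffle by giving them independent uniform times $t_i\in(0,1)$. Record $i$ acts at times $t_i,t_i+1,t_i+2,\dots$. Let $W(s)$ be the time-ordered product of the contractions that act strictly before time $s$, and let
\[
\overline W=\int_0^\infty\mu e^{-\mu s}\,W(s)\,ds.
\]
The sorted times are independent of the permutation. Conditioned on the permutation, the mean returned value is therefore the conditional expectation of $\Re\ip{v}{\overline Wv}$. Because every pass reuses the same permutation, the errors of different passes may add coherently. We control them by deleting one record at a time, in the spirit of algorithmic stability \cite{BEl,HRS}. For other analyses of single-shuffle iterations, see \cite{MKR,DeSa}.

\textit{Lemma 2.} Let $\psi_1,\dots,\psi_n$ be any vectors of norm at most one, $v$ any unit vector, $0<\lambda\le1$ and $0<\eta\le\frac14$. Then
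\[
\E\,\big|\ip{v}{\overline Wv}-\ip{v}{\lambda(\lambda+C)^{-1}v}\big|\le15\sqrt\eta/\lambda.
\]

\textit{Proof.} We first bound the energy $\mathcal{E}(s)=\E\ip{w(s)}{Cw(s)}$ of the trajectory $w(s)=W(s)v$. Put $a_{ip}=\ip{\psi_i}{w(t_i+p)}$. The visit at time $t_i+p$ lowers $\|w\|^2$ by at least $\eta|a_{ip}|^2$, so $\sum_{i,p}|a_{ip}|^2\le1/\eta$. Let $w^{(i)}$ be the trajectory with record $i$ deleted, which is independent of $t_i$. The difference $w-w^{(i)}$ is contracted by the other records and changes by $-\eta a_{ip}\psi_i$ at each visit of record $i$. For an integer $J$ and all $s\le J$, it follows that
\[
\|w(s)-w^{(i)}(s)\|\le\Delta_i:=\eta\sum_{p<J}|a_{ip}|,\qquad\sum_i\Delta_i^2\le\eta J.
\]
By independence,
\[
\E\sum_i\int_0^J|\ip{\psi_i}{w^{(i)}(s)}|^2ds=\E\sum_i\sum_{p<J}|\ip{\psi_i}{w^{(i)}(t_i+p)}|^2.
\]
By Minkowski's inequality, replacing $w^{(i)}$ with $w$ changes the square root of either side by at most $J\sqrt\eta$. Hence $\int_0^J\mathcal{E}\le(1+2\eta J)^2/\eta$, and so $\int_0^s\mathcal{E}\le(\frac32+2\eta s)^2/\eta$ for real $s\ge0$.

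For fixed $s$, the adjoint $W(s)^\dagger$ is the product generated by the times $(s-t_i)\bmod1$, so it has the same distribution as $W(s)$. Jensen's inequality, integration by parts and $\eta\lambda/2\le\mu\le\eta\lambda$ now yield
\begin{equation}
\E\|C^{1/2}\overline W^\dagger v\|^2\le\int_0^\infty\mu e^{-\mu s}\mathcal{E}(s)\,ds\le\frac{9\mu}{4\eta}+6+\frac{8\eta}{\mu}\le\frac{25}\lambda. \label{energy}
\end{equation}

Next we follow one pass from the deterministic vector $u=\lambda(\lambda+C)^{-1}v$. Put $r_i=\ip{\psi_i}{u}$. By the spectral theorem, $\sum_i|r_i|^2=\ip{u}{Cu}\le\lambda/4$ and $\|Cu\|\le\lambda\le\sqrt\lambda$. For $0\le s\le1$, define
\[
e(s)=W(s)u-u,\qquad c_i=\ip{\psi_i}{e(t_i)},\qquad e_*^2=\sup_{s\le1}\E\|e(s)\|^2.
\]
Record $i$ changes $e$ by $-\eta(c_i+r_i)\psi_i$. Expanding the squared norm and using $\eta\le\frac14$, we get
\begin{equation}
\|e(s)\|^2+\frac{3\eta}2\sum_{t_i<s}|c_i|^2\le2\eta^2\sum_i|r_i|^2-2\eta\Re\sum_{t_i<s}\bar c_ir_i. \label{onepass}
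\end{equation}
Let $e^{(i)}$ be defined with record $i$ deleted. It is independent of $t_i$ and satisfies $e^{(i)}(t_i)=e(t_i)$. Thus
\[
\E\sum_{t_i<s}\bar c_ir_i=\sum_ir_i\int_0^s\E\ip{e^{(i)}(s')}{\psi_i}\,ds'.
\]
For $s'\le s$, the difference $e(s')-e^{(i)}(s')$ vanishes unless $t_i<s$, and then has norm at most $\eta|c_i+r_i|$. Since $\sum_ir_i\psi_i=Cu$,
\[
\Big|\E\sum_{t_i<s}\bar c_ir_i\Big|\le e_*\|Cu\|+\eta\,\E\sum_{t_i<s}\Big(\frac12|c_i|^2+\frac32|r_i|^2\Big).
\]
Substituting this in the expectation of \eqref{onepass} gives
\[
\E\|e(s)\|^2+\eta\,\E\sum_{t_i<s}|c_i|^2\le\frac54\eta^2\lambda+2\eta\sqrt\lambda\,e_*.
\]
Taking the supremum of the first term over $s$ and solving for $e_*$, and then setting $s=1$, we conclude that
\begin{equation}
e_*\le\frac52\eta\sqrt\lambda,\qquad\E\sum_i|c_i|^2\le\frac{25}4\eta\lambda. \label{defect}
\end{equation}

It remains to combine the two estimates. Periodicity gives $W(s+1)=W(s)W(1)$, and therefore
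\[
\overline W\big(1+\eta\lambda-W(1)\big)=e^\mu\int_0^1\mu e^{-\mu s}W(s)\,ds.
\]
Apply both sides to $u$. The right side becomes $\eta\lambda(u+\bar e)$, where $\bar e$ is the average of $e(s)$ under a fixed probability density on $[0,1]$. On the left, $W(1)u=u-\eta Cu-\eta\sum_ic_i\psi_i$ and $(\lambda+C)u=\lambda v$. Hence
\[
\overline Wv-u=\bar e-\frac1\lambda\overline W\sum_ic_i\psi_i.
\]
Take the inner product with $v$, and note that $\sum_i|\ip{v}{\overline W\psi_i}|^2=\|C^{1/2}\overline W^\dagger v\|^2$. By Cauchy--Schwarz, \eqref{energy} and \eqref{defect}, the expected modulus is at most $\frac52\eta\sqrt\lambda+\frac{25}2\sqrt\eta/\lambda\le15\sqrt\eta/\lambda$. $\square$

The two terms of \eqref{lml} can now be assembled into a training procedure.

\textit{Theorem 2.} Assume \eqref{norm}, and let $k$ have a $(q,g)$ feature circuit. From a shuffled stream, the $\LML$ can be estimated to within $\epsilon n$ in $O(\epsilon^{-4}\sigma^{-14})$ passes, with the memory and the gate count per record of Theorem 1. Given a finite list $\Theta$ of such models, all with noise variance at least $\sigma^2$, a model whose $\LML$ is within $\epsilon n$ of the best can be selected in $\poly(|\Theta|,1/\epsilon,1/\sigma)$ passes, with $\polylog|\Theta|$ additional memory.

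\textit{Proof.} Theorem 1 handles the log determinant. By \eqref{schur}, an estimate of $\ip{v}{\lambda(\lambda+C)^{-1}v}$ with error $\xi$, clipped to $[\frac12,1]$, determines $\mathcal{F}$ to within $4\xi/\sigma^2$. Take $\xi=\epsilon\sigma^2/4$, and let $\eta$ be a small constant times $\epsilon^2\sigma^8$. By Lemma 2 and the inequalities of Jensen and Markov, the conditional bias is at most $\xi/2$ for $99\%$ of the permutations. Given the permutation, the runs are independent. So $O(\xi^{-2})$ runs suffice, each of $O(1/\eta\lambda)=O(\epsilon^{-2}\sigma^{-10})$ passes on average, and we halt as before.

In both algorithms, reducing the failure probability to $\zeta$ costs a factor $\poly(1/\zeta)$ in the number of passes. To select a model, take $\zeta=1/(10|\Theta|)$, evaluate the candidates in turn to within $\epsilon n/2$, and keep the best. $\square$

No step addresses the data in superposition. For the squared exponential kernel with fixed $\epsilon$ and $\sigma$, the whole computation takes $nd\,\polylog(nd)$ gates on $\polylog(nd)$ qubits.

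We now compare this with classical algorithms, which may use unlimited computation and free random bits.

\textit{Theorem 3.} For every $\delta>0$ there is an $\epsilon>0$ such that the following holds for infinitely many $n$, with a parameter $\gamma=\Theta(\log^{-8}n)$. Let $k$ be the squared exponential kernel with parameter $\gamma$, let $\sigma=\gamma$, and consider the two models $(k,\sigma^2)$ and $(k/2,\sigma^2/2)$. A classical algorithm that makes $P$ passes over a shuffled stream with $S$ bits of memory, and selects a model whose $\LML$ is within $\epsilon n$ of the better one, must have $PS=\Omega(n^{1-\delta})$. The same is true of an algorithm that estimates the $\LML$ of these models to within $\epsilon n$. The hard data sets have $|y_i|\le1$, unit inputs in dimension $d\le n$ with at most three non-zero coordinates, and records of $O(\log n)$ bits.

On these instances Theorem 2 uses $\polylog(n)$ passes and $\polylog(n)$ qubits. Storing the entire data set takes $O(n\log n)$ bits, so the classical bound is nearly tight.

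\textit{Proof.} Fix an integer $\nu>\max(1,1/\delta)$ and put $\theta=2^{-5\nu}$. Let $N$ be a power of two, $\mathsf{H}$ the orthogonal $N\times N$ Hadamard matrix, and $D_1,\dots,D_\nu$ diagonal sign matrices. Their Forrelation \cite{AA} is
\[
f=\frac1N\,\one^TD_\nu\mathsf{H}D_{\nu-1}\cdots\mathsf{H}D_1\one.
\]
Distinguishing $f\ge\theta$ from $|f|\le\theta/2$ takes $\Omega((N/\log N)^{1-1/\nu})$ randomised queries to the signs \cite[Theorem 1.3]{BS}. Now let each sign be $(-1)^{\alpha\cdot\beta}$, where for each sign Alice holds a string $\alpha\in\{0,1\}^\ell$ and Bob holds a string $\beta\in\{0,1\}^\ell$. For a suitable $\ell=\Theta(\log N)$, the lifting theorem \cite[Theorem 1.2]{lift} says that the public-coin communication complexity is $\Omega(\ell)$ times the query complexity. It is therefore $\Omega(N^{1-1/\nu})$. We encode this problem in a data set so that it survives shuffling, which gives a robust communication bound in the sense of \cite{CCM}.

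We first build a circuit on $\mathbb{R}^N\otimes\mathbb{R}^2$, of dimension $m=2N$. Using the Pauli matrices and Barrington's commutator trick \cite{Barrington},
\[
(-1)^{\alpha\cdot\beta}I=\prod_{l=1}^\ell X^{\alpha_l}Z^{\beta_l}X^{\alpha_l}Z^{\beta_l}.
\]
Over all signs there are $4\ell\nu N$ occurrences of exponents, each owned by one player. Split each occurrence independently into $\tau=\lceil32\log N\rceil$ bits, called shares, which are uniform subject to their parity being that exponent. Then $D_j\otimes I$ is a product of $4\ell\tau$ block diagonal layers, in which each $2\times2$ block is $X$ or $Z$ raised to a single share. Also $\mathsf{H}\otimes I$ is a product of $\log_2N$ one-qubit Hadamard gates. We obtain real orthogonal layers $U_1,\dots,U_T$, with $T=\Theta(\log^2N)$ and at most two non-zero entries per row, whose product $U=U_T\cdots U_1$ satisfies $\one^TU\one=mf$.

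We convert the circuit into a least squares problem by a clock construction, as in \cite{HHL}. For $w=(w_0,\dots,w_T)$ with $w_j\in\mathbb{R}^m$, define the matrix $\Xi$ and the vector $b$ by
\[
\Xi w=\Big(w_0,\ \frac{w_1-U_1w_0}{\sqrt2},\ \dots,\ \frac{w_T-U_Tw_{T-1}}{\sqrt2},\ w_T\Big),\qquad b=(\one,0,\dots,0,\one).
\]
Each row $\mathbf{x}$ of $\Xi$ is a unit vector with at most three non-zero entries. It contributes the two records $(\mathbf{x},hb_{\mathbf{x}})$ and $(-\mathbf{x},-hb_{\mathbf{x}})$, where $b_{\mathbf{x}}$ is the corresponding entry of $b$ and $h$ is fixed below. Thus $n=2m(T+2)$. Each record depends on at most one share, and each share is associated with four records.

Put $G=\Xi\Xi^T$ and $\sigma=\gamma=T^{-4}$. On unit vectors $k(\mathbf{x},\mathbf{x}')=e^{-\gamma}e^{\gamma\mathbf{x}\cdot\mathbf{x}'}$. The outputs are odd under $\mathbf{x}\mapsto-\mathbf{x}$, so
\[
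\y^TA^{-1}\y=2h^2\,b^T\big(\gamma^2I+2e^{-\gamma}\sinh[\gamma G]\big)^{-1}b,
\]
where $\sinh$ acts entrywise. We have $\|\Xi w\|^2\le2\|w\|^2$, and $G$ has unit diagonal. By the Schur product theorem, every positive entrywise power of $G$ lies between $0$ and $2I$, whence $0\preceq\sinh[\gamma G]-\gamma G\preceq\gamma^3I$. It follows that
\[
\y^TA^{-1}\y=(1+O(\gamma))\,\frac{2h^2}{\gamma^2}\,b^T(I+2G/\gamma)^{-1}b.
\]
Telescoping and Cauchy--Schwarz give $\|w_j\|^2\le(2T+1)\|\Xi w\|^2$ for every $j$. The non-zero eigenvalues of $G$ are thus at least $1/((T+1)(2T+1))$. Since $\|b\|^2=2m$,
\[
b^T(I+2G/\gamma)^{-1}b=\min_w\|\Xi w-b\|^2+O(\gamma T^2m).
\]
The possible residuals $\Xi w-b=(z_0,\dots,z_{T+1})$ are exactly the solutions of
\[
Uz_0+\sqrt2\sum_{j=1}^TU_T\cdots U_{j+1}z_j-z_{T+1}=\one-U\one.
\]
The rows of this system are orthogonal and have squared norm $2T+2$. The minimum is therefore $\|\one-U\one\|^2/(2T+2)=m(1-f)/(T+1)$. Choose
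\[
h^2=\frac{\gamma^2(T+1)(T+2)\log2}{1-3\theta/4},
\]
which is below one for large $N$. For every choice of the shares we then have
\[
\mathcal{F}=\frac{1-f+O(1/T)}{1-3\theta/4}\,\log2.
\]
The two models have covariance matrices $A$ and $A/2$. By \eqref{lml}, the $\LML$ of the first minus that of the second is $\frac n2(\mathcal{F}-\log2)$. For large $N$ this is at most $-\theta n/12$ if $f\ge\theta$, and at least $\theta n/12$ if $|f|\le\theta/2$. With $\epsilon=\theta/30$, either task in the theorem thus solves the Forrelation problem with probability at least $4/5$.

It remains to simulate the shuffled stream. Using public coins, give each record an independent uniform time in $(0,1)$. Alice is responsible for the records before time $\frac12$, and Bob for the rest. Call a share \emph{private} if its four records all fall to the owner of its exponent. These events are independent and have probability $1/16$. So every exponent has a private share, except with probability at most $4\ell\nu N(15/16)^\tau=o(1)$. For each exponent, designate its first private share and draw all the other shares from public coins. The owner sets the designated share to give the correct parity. Each player then knows all of his or her records. Conditioned on any times for which this succeeds, the shares have exactly their prescribed distribution. The resulting stream is therefore within $o(1)$ in total variation of a random data set of the above form in an independent uniform order.

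The players run the algorithm by exchanging its memory twice per pass. Hence $PS=\Omega(N^{1-1/\nu})$, and $n=\Theta(N\log^2N)$ completes the proof. $\square$

Since Theorem 1 holds in every order, one may ask whether the shuffle in Theorem 2 is only a convenience of the analysis. It is not, even for the linear kernel, whose feature states occupy $O(\log d)$ qubits.

\textit{Theorem 4.} Let $k(\mathbf{x},\mathbf{x}')=\mathbf{x}\cdot\mathbf{x}'$ and $\sigma=1$. Suppose a quantum algorithm with $P$ passes and $S$ qubits estimates the $\LML$ to within $n/200$ for all data obeying \eqref{norm} with $d\le n$, in every order. Then $PS=\Omega(n^{1/4})$ for infinitely many $n$.

\textit{Proof.} Deciding whether two subsets of $\{1,\dots,d\}$ intersect requires $\Omega(\sqrt d)$ qubits of communication \cite{Razborov}. Let $n=8d^2$. For each $j$, each player supplies $2d$ copies of the record $(\mathbf{e}_j,0)$ if $j$ is outside that player's set, and $2d$ copies of $(0,0)$ otherwise. Alice's records come first, then Bob's, and then $n/2$ copies of $(\one/\sqrt n,1)$. Let $n_j$ be the number of sets that omit $j$. From $\y^TA^{-1}\y=\min_w\big[\|w\|^2+\sum_i(y_i-\mathbf{x}_i\cdot w)^2\big]$ we obtain
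\[
\mathcal{F}=\Big(2+\sum_{j=1}^d\frac1{1+2dn_j}\Big)^{-1}.
\]
This exceeds $2/5$ if the sets are disjoint, and is at most $1/3$ otherwise. Running the algorithm on these data, and again with all outputs set to zero, determines $\mathcal{F}$ to within $1/50$ with probability at least $4/5$. This takes $O(PS)$ qubits of communication. $\square$

The scope of the separation should be kept in mind. It concerns memory in the streaming model, and gives no lower bound on time or on classical algorithms with random access to the data. Theorem 3 uses inverse polylogarithmic noise and constructed outputs that are not sampled from a GP. We do not know whether it remains true for short records at constant noise, or when the data are reshuffled between passes. The algorithm selects from a finite list of models, and resolves differences in $\LML$ of order $\epsilon n$ rather than of order one. Its exponents in $\epsilon$ and $\sigma$ are large, and we have not tried to optimise them.

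We have shown that, for bounded kernels with efficient feature circuits, estimating the marginal likelihood per data point requires neither QRAM nor a well-conditioned covariance matrix. One classical shuffle suffices, after which the number of passes depends only on the accuracy and the noise level. For the squared exponential kernel at inverse polylogarithmic noise, polylogarithmically many qubits and passes accomplish a training task for which a classical algorithm with as many passes needs $n^{1-\delta}$ bits.

\end{document}
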